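# On the Norm and the Spectrum of Multi-Z-Shaped Graph Matrices with Polynomially Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we analyze the multi-Z-shaped graph matrix when its number of layers $m$ tends to infinity together with $n$. For fixed $m$, Cai and Potechin described its singular values by a free multiplicative convolution. We show that this description breaks down when $m$ reaches order $\sqrt n$. Throughout, each edge of the shape has its own independent input matrix, with bounded, symmetrically distributed entries of variance $1$.

For $m=o(\sqrt n/(\log n)^{3/2})$, we prove that with high probability the norm is $(1+o(1))\sqrt{eF}\,n^{m/2}$, where $F$ is $1$ plus the sum of the fourth moments of the spokes.

We also find three regimes for the distribution of the squared singular values, weighted by size and suitably rescaled. For $m=o(\sqrt n)$, it agrees with the free prediction. For $m\sim\tau\sqrt n$, with one fourth moment for the spokes and one for the other edges, it converges to a new law with unbounded support. The moments of this law are sums over walks on the Hasse diagram of the non-crossing partition lattice $NC(k)$. For $\sqrt n\ll m\le n/4$, the distribution collapses to $0$. Along the way, we prove that the spectral radius of this Hasse diagram has order $k\sqrt{\log k}$.

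## 1 Introduction

Sum of squares lower bounds for average-case problems rely on estimates for graph matrices [AMP20], and the shapes in these proofs grow with $n$ [BHK+19, PR20]. The explicit norm bounds of [AMP20] allow growing shapes, but they lose a factor which is at least exponential in the size of the shape.

Sharper results are available in other settings. Xu, Fu, Qiao and Tao [XFQT26] determined the expected norm for every fixed shape up to a constant depending on the shape. They also found the exact spectral edge for fixed Gaussian tensor networks. Potechin and Xu [PX26] obtained sharp norms for a family of shapes with one row vertex and one column vertex.

Cai and Potechin [CP20, CP22] found the limiting singular value distribution for the $m$-layer Z-shape with $m$ fixed. If the spokes have distributions $\Omega^{(1)},\dots,\Omega^{(m-1)}$ and the other edges are $\pm1$, it is
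$$\Omega_{Z(m)}\circ_R\Omega^{(1)}\circ_R\cdots\circ_R\Omega^{(m-1)}.\tag{1}$$
Here $\Omega_{Z(m)}$ has the Fuss–Catalan numbers as its even moments, and $\circ_R$ is free multiplicative convolution of the squares. For $\pm1$ inputs, the right endpoint of (1) is $\sqrt{(m+1)^{m+1}/m^m}\sim\sqrt{em}$. This is far below what the general bounds give, which leads to our question. How large can the shape be before the free description fails?

We show that the answer is $m\asymp\sqrt n$ for the spectrum, and that the same threshold holds for the norm up to a logarithmic factor. Near this threshold the matrix has roughly $n^{\sqrt n}$ rows but depends on only about $n^{5/2}$ random variables.

Several earlier ideas enter our proofs. Splitting a random variable into creation and annihilation operators is standard in work on Haagerup and Khintchine inequalities [HP93, Buc99]; related bounds for graph matrices appear in [BLNvH24]. Growth of order $\sqrt{em}$ is the phenomenon behind the strong Haagerup inequality of Kemp and Speicher [KS07], which de la Salle [dlS09] extended to operator coefficients. Those inequalities concern exactly free operators. Our main task is to control the failure of freeness across polynomially many layers.

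Limits of many free factors were studied by Sakuma and Yoshida [SY13]. Products of independent matrices of a common size have their own critical regime, where the number of factors is proportional to that size [ABK19, LWW23]. Monotone sequences of non-crossing partitions also appear in the analysis of random quantum circuits [FC25, DDH+25]. In our critical regime, steps in both directions contribute. Distances in the Hasse diagram of $NC(k)$ were studied in [Sav06, GNP17].

### 1.1 Multi-Z-Shaped Graph Matrices

We fix $\Lambda\ge1$ and write $(n)_m=n(n-1)\cdots(n-m+1)$.

**Definition 1.1.** An *input matrix* is a symmetric $n\times n$ matrix whose entries on and above the diagonal are i.i.d. Their distribution is required to be symmetric, to have variance $1$, and to be supported in $[-\Lambda,\Lambda]$.

**Definition 1.2.** The shape $\alpha_{Z(m)}$ is the path $u_1,v_1,u_2,v_2,\dots,u_m,v_m$. We call the edges $\{u_i,v_i\}$ *rails* and the edges $\{v_i,u_{i+1}\}$ *spokes*. The rails carry input matrices $A_1,\dots,A_m$ and the spokes carry input matrices $S_1,\dots,S_{m-1}$. These matrices are independent, and their distributions may depend on the edge and on $n$.

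**Definition 1.3.** Let $M^\circ$ be the $n^m\times n^m$ matrix with entries
$$M^\circ(u,v)=\prod_{i=1}^mA_i(u_i,v_i)\prod_{i=1}^{m-1}S_i(v_i,u_{i+1}).$$
The *graph matrix* $M$ has rows and columns indexed by $m$-tuples of distinct elements of $[n]$. We set $M(u,v)=M^\circ(u,v)$ if $u$ and $v$ are disjoint, and $M(u,v)=0$ otherwise.

When the rails are $\pm1$, $M$ is the matrix studied in [CP22].

**Definition 1.4.** Let $\kappa_i$ be the fourth moment of the entries of $S_i$, and let $F=1+\sum_i\kappa_i$. Note that $m\le F\le\Lambda^2m$. If $\lambda_1,\lambda_2,\dots$ are the eigenvalues of $MM^T/(n-m)_m$, we define the *weighted spectrum*
$$\mu_n=\frac1{(n)_m}\sum_j\lambda_j\,\delta_{\lambda_j/F}.$$
We define $\mu_n^\circ$ from $M^\circ$ in the same way, with $n^m$ in place of both $(n)_m$ and $(n-m)_m$.

Thus each eigenvalue is weighted by its contribution to the trace. Both measures have expected total mass $1$.

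### 1.2 Main Results

Our first result determines the norm.

**Theorem 1.5.** *If $m\to\infty$ and $m=o\big(\sqrt n/(\log n)^{3/2}\big)$, then*
$$\frac{\|M\|^2}{F\,n^m}\to e\quad\text{in probability.}$$
*The same holds for $M^\circ$.*

To state our second result, we need some notation. Let $NC(k)$ be the lattice of non-crossing partitions of $[k]$, with minimum $0_k$, maximum $1_k$ and Kreweras complement $K$. We write $|P|$ for the number of parts of $P$. In the *Hasse diagram* of $NC(k)$, two partitions are adjacent if one is obtained from the other by merging two parts. Let $H_k$ be its adjacency matrix.

**Definition 1.6.** For partitions $P,Q$ of $[k]$, let $\iota(P,Q)$ be the number of pairs $(V,V')\in P\times Q$ such that some $t\in V'$ has $t\in V$ or $t+1\in V$, with addition modulo $k$. For $\sigma,\sigma'\in NC(k)$, let
$$J(\sigma,\sigma')=|\sigma\wedge\sigma'|+|K(\sigma)\wedge K(\sigma')|+\iota(\sigma,K(\sigma'))+\iota(\sigma',K(\sigma))-(3k+1).$$
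For $\theta,\tau\ge0$, we define
$$b_k(\theta,\tau)=\sum_{\sigma_0,\dots,\sigma_p}\theta^{p-k+1}\!\!\int\limits_{0<t_1<\dots<t_p<1}\!\!\exp\Big(-\tau^2\!\!\sum_{0\le i<j\le p}\!\!(t_{i+1}-t_i)(t_{j+1}-t_j)J(\sigma_i,\sigma_j)\Big)dt.$$
The outer sum is over all walks from $0_k$ to $1_k$ in the Hasse diagram, and $t_0=0$, $t_{p+1}=1$.

**Example 1.7.**

1. We have $b_k(0,0)=k^{k-2}/(k-1)!$, since $NC(k)$ has $k^{k-2}$ maximal chains [Kre72].
2. For $\theta>0$, we have $b_k(\theta,0)=\theta^{1-k}\,e^{\theta H_k}(0_k,1_k)$. In particular,
$$b_2(\theta,0)=\frac{\sinh\theta}{\theta},\qquad b_3(\theta,0)=\frac{\cosh(\sqrt6\,\theta)-1}{2\theta^2}.$$

We write $\mu_{\theta,\tau}$ for the probability measure with $\int x^{k-1}d\mu_{\theta,\tau}=b_k(\theta,\tau)$ for all $k\ge1$. For the parameters appearing below, its existence and uniqueness are part of the theorem.

**Theorem 1.8.** *Let $m\to\infty$. The following hold, where measures converge weakly in probability.*

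1. *If $m=o(\sqrt n)$, then $\mu_n$ and $\mu_n^\circ$ converge to $\mu_{0,0}$, whose support has right endpoint $e$.*
2. *Suppose that $m/\sqrt n\to\tau\in(0,\infty)$, that all spokes have a fixed fourth moment $\kappa$, and that all rails have a fixed fourth moment $\kappa'$. Let $\theta=\tau\sqrt{\kappa\kappa'}$. Then $\mu_n\to\mu_{\theta,\tau}$ and $\mu_n^\circ\to\mu_{\theta,0}$. Both limits have unbounded support. In particular, $\|M\|^2/(Fn^m)\to\infty$ in probability.*
3. *If $m/\sqrt n\to\infty$ and $m\le n/4$, then $\mathbb E\int x\,d\mu_n=O(n/m^2)\to0$.*

**Remark 1.9.** The measure $\mu_{0,0}$ is the prediction obtained from (1) by taking $n\to\infty$ first and $m\to\infty$ afterwards. For example, with $\pm1$ inputs we have $F=m$ and
$$m^{1-k}\cdot\frac1{mk+1}\binom{(m+1)k}{k}\to b_k(0,0).$$

**Remark 1.10.** Apply part 2 with $\tau=1,\frac12,\frac13,\dots$ and diagonalize. This gives a sequence $m=o(\sqrt n)$ along which $\mu_n\to\mu_{0,0}$ but $\|M\|^2/(Fn^m)\to\infty$. Thus the hypothesis of Theorem 1.5 cannot be relaxed to $m=o(\sqrt n)$. We do not determine the optimal logarithmic factor. We also do not treat the model of [CP20], in which all edges share one input matrix.

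## 2 Preliminaries

### 2.1 Non-crossing Partitions and Even Walks

We use the following standard facts (see [Kre72, NS06]). The map $K$ is an order-reversing bijection of $NC(k)$, and $|\sigma|+|K(\sigma)|=k+1$.

The *kernel* of $x\in[n]^k$ is the partition of $[k]$ recording which coordinates are equal. Given $x,y\in[n]^k$ with kernels $P,Q$, consider the closed walk $x_1y_1x_2y_2\cdots x_ky_kx_1$. This walk traces a tree with $k$ edges exactly when $x$ and $y$ share no labels, $P\in NC(k)$ and $Q=K(P)$. Pairing the two traversals of each tree edge gives a bijection from $NC(k)$ to the non-crossing pairings of the $2k$ steps.

In particular, $J(\sigma,\sigma)=0$. Directly from the definition, we also have $|J|\le4k$.

**Definition 2.1.** The walk is *even* if it traverses each undirected edge an even number of times. If $x$ and $y$ have $j$ labels in common, its *defect* is $d=k+1-|P|-|Q|$ and its *cost* is $c=d+2j$.

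**Lemma 2.2.**

1. *Every even walk has $c\ge|d|$. If $j\ge1$, then $c\ge2$.*
2. *A walk is even with $c=0$ if and only if $j=0$, $P\in NC(k)$ and $Q=K(P)$.*
3. *Let $P,Q\in NC(k)$. The walk is even with $c=1$ if and only if $j=0$ and $Q$ is obtained by merging two parts of $K(P)$. In this case one edge is traversed four times and all the others twice.*

*Proof.* An even walk has at most $k$ distinct edges, so it has at most $k+1$ vertices. It has $|P|+|Q|-j$ vertices, so $d+j\ge0$. Hence $c+d\ge0$ and $c-d\ge0$. If $j\ge1$, its graph contains an odd closed walk and is not a tree. Then $d+j\ge1$ and $c\ge2$. This proves the first statement, and the second follows from the facts above.

For the third statement, we may assume $j=0$. Form a multigraph on the parts of $P$ in which edge $t$ joins the parts containing $t$ and $t+1$. The walk is even exactly when each part of $Q$ is an edge set with all degrees even.

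The multigraph is connected, so such edge sets form an $\mathbb F_2$-space of dimension $k-|P|+1=|K(P)|$. The parts of $K(P)$ are disjoint members of this space, so they form a basis. Thus the walk is even exactly when $Q\ge K(P)$, and $c=1$ means that $Q$ merges two parts $V,V'$ of $K(P)$.

View $V,V'$ as vertices of the tree associated with $(P,K(P))$. If their distance exceeded $2$, another part $V''$ of $K(P)$ would lie on the path between them. The tree walk would visit $V,V'',V',V''$ in this cyclic order, making $Q$ crossing. So their distance is $2$, and merging them identifies exactly two edges. ∎

### 2.2 Results from Probability Theory

**Theorem 2.3** ([Ver18, Corollary 4.4.8]). *Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\Lambda$. Then $\|W\|\le C\Lambda(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$, where $C$ is an absolute constant.*

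**Theorem 2.4** (a special case of [AGG89, Theorem 1]). *Label the vertices of a simple graph independently and uniformly from $[n]$. If the graph has $N$ edges and maximum degree $D$, then the probability that adjacent vertices always receive different labels is $e^{-N/n}+O(ND/n^2)$.*

## 3 The Hasse Diagram of $NC(k)$

In this section, we find the growth rate of $b_k(\theta,\tau)$. Let $h_k=\sum_{i\le k}1/i$.

**Theorem 3.1.** *For all $k\ge2$,*
$$\frac{k(h_k-1)}{2\sqrt{h_k}}\le\|H_k\|\le2k\sqrt{2h_k}.$$

*Proof.* We begin with the upper bound, viewing elements of $NC(k)$ as non-crossing pairings.

Suppose that $\sigma$ covers $\sigma'$. The walk with kernels $(\sigma,K(\sigma'))$ is obtained by identifying labels in either of the two tree walks. By Lemma 2.2, it traverses one edge at four steps $a<b<c<d$, and it traverses all other edges twice. Thus the two pairings agree away from these four steps. One contains $\{a,b\},\{c,d\}$, and we call it the *flat end* of the Hasse edge. The other contains $\{a,d\},\{b,c\}$, and we call it the *nested end*.

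Let $r$ be the number of outermost arcs strictly between $b$ and $c$. We make two observations.

1. Given its flat end, the Hasse edge is determined by $\{a,b\}$ and $r$. So a pairing is the flat end of at most $k$ Hasse edges for each $r$.
2. Given its nested end, the Hasse edge is determined by $\{b,c\}$. Indeed, $\{a,d\}$ is the smallest arc enclosing $\{b,c\}$, since an intermediate arc would cross $\{a,b\}$ in the flat end. Each arc lies immediately inside at most one other arc, so the sum of $r+1$ over these Hasse edges is at most $2k$.

For any vector $g$ and any $\gamma>0$, it follows that
$$\langle g,H_kg\rangle\le\sum_{\text{edges}}\Big(\frac{\gamma}{r+1}g(\text{flat})^2+\frac{r+1}{\gamma}g(\text{nested})^2\Big)\le\Big(\gamma kh_k+\frac{2k}\gamma\Big)\|g\|^2.$$
Taking $\gamma=\sqrt{2/h_k}$ gives the upper bound.

For the lower bound, record the intervals $[\min V,\max V]$ of the parts $V\in\sigma$ which do not contain $1$. This identifies $NC(k)$ with the families of intervals in $\{2,\dots,k\}$ in which any two members are disjoint or one lies in the interior of the other. Adding an interval to such a family splits one part, so it is a step in the Hasse diagram.

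Let $w_a=1/(4h_ka^2)$ and $g(\sigma)=\prod_I\sqrt{w_{|I|}}$, where the product is over the intervals of $\sigma$. Choose $\sigma$ with probability proportional to $g(\sigma)^2$. Deleting an interval $I'$ is injective on the families containing it, so $I'$ is present with probability at most $w_{|I'|}$.

An interval $I$ can be added whenever no interval of $\sigma$ contains an endpoint of $I$. This fails with probability at most $\sum_{a\le k}2aw_a=\frac12$. Therefore
$$\frac{\langle g,H_kg\rangle}{\|g\|^2}\ge2\sum_I\sqrt{w_{|I|}}\;\mathbb P(I\text{ can be added})\ge\sum_{a=1}^{k}\frac{k-a}{2a\sqrt{h_k}}=\frac{k(h_k-1)}{2\sqrt{h_k}}.\qquad∎$$

**Corollary 3.2.** *For fixed $\theta>0$ and $\tau\ge0$, we have $\log b_k(\theta,\tau)=\Theta(k\sqrt{\log k})$ as $k\to\infty$.*

*Proof.* Since $|J|\le4k$, we have
$$\log b_k(\theta,\tau)=\log e^{\theta H_k}(0_k,1_k)+O(k).$$
This matrix entry is at most $e^{\theta\|H_k\|}$.

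For the lower bound, let $r=k-|\sigma|$. There are at least $r!$ walks of length $r$ from $0_k$ to $\sigma$, since we may join consecutive elements of its parts in any order. Hence $e^{\theta H_k/3}(0_k,\sigma)\ge\min(1,\theta/3)^k$. Applying $K$ gives the same bound for the entry $(\sigma,1_k)$.

The entries of $e^{\theta H_k/3}$ are nonnegative, so their sum is at least its trace, which is at least $e^{\theta\|H_k\|/3}$. Writing $e^{\theta H_k}$ as a cube gives
$$e^{\theta H_k}(0_k,1_k)\ge\min(1,\theta/3)^{2k}e^{\theta\|H_k\|/3}.$$
Theorem 3.1 completes the proof. ∎

## 4 Trace Power Moments

In this section, we prove Theorem 1.8. Its first two parts reduce to the following statement.

**Theorem 4.1.** *Assume the hypotheses of part 1 or part 2 of Theorem 1.8, taking $\theta=\tau=0$ in part 1. For each fixed $k\ge1$,*
$$\int x^{k-1}d\mu_n^\circ\to b_k(\theta,0)\quad\text{and}\quad\int x^{k-1}d\mu_n\to b_k(\theta,\tau)\quad\text{in }L^2.$$

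*Proof of parts 1 and 2 of Theorem 1.8.* The limits are limits of the moment sequences of $\mathbb E\mu_n^\circ$ and $\mathbb E\mu_n$, and $b_1=1$. So they are moment sequences of probability measures on $[0,\infty)$. By Example 1.7 and Corollary 3.2, they satisfy Carleman's condition. The method of moments gives uniqueness and weak convergence in probability.

We have $b_k(0,0)^{1/k}\to e$, while $b_k(\theta,\tau)^{1/k}\to\infty$ for $\theta>0$. This proves the statements about the supports. The statement about $\|M\|$ follows because $(n-m)_m=\Theta(n^m)$ when $m=O(\sqrt n)$. ∎

In Sections 4.1 and 4.2, we write $\tau_n=m/\sqrt n$. Constants may depend on $k$, $\Lambda$ and $\sup_n\tau_n$.

### 4.1 The Case of $M^\circ$

We expand
$$\operatorname{tr}(M^\circ M^{\circ T})^k=\sum\prod_{t=1}^kM^\circ(u^t,v^t)M^\circ(u^{t+1},v^t),\qquad u^{k+1}=u^1.\tag{2}$$
Each term assigns a $k$-tuple of labels to every vertex $w$ of the shape. Let $P_w$ be its kernel.

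Each edge of the shape then gives a closed walk as in Section 2.1, with $x$ at its $u$-end and $y$ at its $v$-end. The expectation of the term factors over these edges. Each factor lies in $[0,\Lambda^{2k}]$ and vanishes unless the walk is even.

A *pattern* specifies, for each edge, all equalities among the $2k$ labels of its walk. We only consider patterns in which every walk is even. We regard the two ends $w=u_1,v_m$ of the path as two extra spokes with $c=d=k-|P_w|$. Telescoping gives
$$\sum_{\text{spokes}}d-\sum_{\text{rails}}d=k-1.\tag{3}$$

Label the vertices in path order. The number of labelings with a given pattern is at most $n^E$ and is equal to $(1+O(m/n))n^E$, where
$$E=\sum_w|P_w|-\sum_{\text{edges}}j=m(k+1)+\frac{k-1}2-\frac12\sum c.$$
By (3),
$$\frac{n^E}{n^{m(k+1)}m^{k-1}}=\prod_{\text{spokes}}\frac{\tau_n^{\,c-d}}{m^c}\prod_{\text{rails}}\frac{\tau_n^{\,c+d}}{m^c}.\tag{4}$$
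We define the *weight* of a pattern to be (4) times the product of its expectations. By Lemma 2.2, an edge of cost $0$ contributes exactly $1$ to the weight, and an edge of cost $c>0$ contributes $O(m^{-c})$.

The equalities on an edge of cost $0$ are determined by the kernel at the preceding vertex. Hence the patterns with exactly $p$ edges of positive cost have total weight at most
$$\binom{2m+1}p(C/m)^p\le\frac{(3C)^p}{p!}.$$
By dominated convergence, we may consider each $p$ separately. For fixed $p$, the following patterns have total weight $O(1/m)$:

1. those with an edge of cost at least $2$;
2. those in which an end has positive cost;
3. those with two consecutive edges of positive cost.

In every remaining pattern, each vertex meets an edge or end of cost $0$, so all kernels are non-crossing. Assign the *state* $P_{u_i}$ to $u_i$ and the state $K^{-1}(P_{v_i})$ to $v_i$. The state starts at $0_k$ and ends at $1_k$. By Lemma 2.2, it evolves along the path as follows.

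- Across an edge of cost $0$, it does not change.
- Across the $i$th spoke, if this has cost $1$, it moves one step up the Hasse diagram, with weight $\kappa_i/m$.
- Across a rail of cost $1$, it moves one step down, with weight $\tau_n^2/m$ times the fourth moment of that rail.

All such steps are allowed.

If $\tau_n\to0$, only maximal chains survive. Their total weight is
$$k^{k-2}m^{1-k}\sum_{i_1<\dots<i_{k-1}}\kappa_{i_1}\cdots\kappa_{i_{k-1}}+o(1)=(F/m)^{k-1}b_k(0,0)+o(1).$$

If $\tau_n\to\tau>0$, a walk with $j$ downward steps has $k-1+j$ upward steps. Summing over the positions of its $p=k-1+2j$ steps gives a Riemann sum converging to
$$\kappa^{k-1}(\kappa\kappa'\tau^2)^j\int_{0<t_1<\dots<t_p<1}dt.\tag{5}$$
In both cases, dividing by $(F/m)^{k-1}$ shows that $\mathbb E\int x^{k-1}d\mu_n^\circ\to b_k(\theta,0)$.

### 4.2 The General Case

The expansion for $M$ consists of those terms of (2) in which the $2m$ labels in each factor are distinct. All expectations are nonnegative, so the patterns discarded above remain negligible.

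Fix a remaining pattern. We say that two parts of kernels at different vertices *conflict* if their labels occur together in some factor of (2). Consider two layers $(u_i,v_i)$ and $(u_{i'},v_{i'})$ with constant states $\sigma$ and $\sigma'$. The first four terms in the definition of $J$ count their $u$–$u$, $v$–$v$, $u$–$v$ and $v$–$u$ conflicts. So these layers have $J(\sigma,\sigma')+3k+1$ conflicts.

If the pattern has steps in layers $mt_1,\dots,mt_p$, its total number $N$ of conflicts therefore satisfies
$$\frac Nn=\tau_n^2\Big(\frac{3k+1}2+\sum_{i<j}(t_{i+1}-t_i)(t_{j+1}-t_j)J(\sigma_i,\sigma_j)\Big)+o(1).$$

Give all parts independent uniform labels. We obtain a valid labeling with this pattern exactly when conflicting parts receive different labels, and so do parts at the same or adjacent vertices. The second condition concerns only $O(m)$ pairs. By Theorem 2.4, the probability is $e^{-N/n}+O(m^3/n^2+m/n)$.

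The normalization also changes, by the factor
$$\frac{(n)_m\,((n-m)_m)^k}{n^{m(k+1)}}=\exp\Big(-\frac{3k+1}2\tau_n^2+o(1)\Big).$$
The terms $(3k+1)/2$ cancel. Inserting the remaining exponential into (5) gives $\mathbb E\int x^{k-1}d\mu_n\to b_k(\theta,\tau)$. When $\tau_n\to0$, this exponential tends to $1$.

To finish the proof of Theorem 4.1, we compute the second moments. In the square of the trace, each vertex has $2k$ labels and each edge carries two closed walks, whose union must be even. Put $d=2k+2-|P|-|Q|$ and $c=d+2j$. At the ends, put $c=d=2k-|P_w|$.

The union of the two walks has at most $2k+2$ vertices, with equality exactly when it consists of two disjoint trees with $k$ edges each. Thus the first statement of Lemma 2.2 still holds. Equations (3) and (4) hold with $k+1$ and $k-1$ doubled, so we may discard the same three kinds of patterns.

In a remaining pattern, every kernel is a disjoint union of two non-crossing partitions, one for each trace, and $j=0$ on every edge. Each edge of cost $1$ moves the state of exactly one trace. The weights multiply, and the conflict counts add because conflicts occur only within a trace. So the limit of the second moment is the square of the limit of the mean. This proves Theorem 4.1. ∎

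### 4.3 The Case when $m\gg\sqrt n$

*Proof of part 3 of Theorem 1.8.* We expand $\mathbb E\operatorname{tr}(MM^T)^2$. Each vertex has two labels, and no $u$-label equals a $v$-label. A term has nonzero expectation exactly when the vertices whose two labels differ form an independent set $I$ in the path.

Suppose that $I$ contains $i$ of the $u$-vertices and $j$ of the $v$-vertices, and let $c=m-i-j$. At most $2c+1$ edges have no endpoint in $I$, so the expectation is at most $\Lambda^{4c+2}$.

The $c$ layers missing $I$ divide the other layers into $c+1$ possibly empty runs. Within a run, the $u$-vertices of $I$ must precede its $v$-vertices. So the number of choices for $I$ is
$$\binom{i+c}c\binom{j+c}c\le\frac{(ij+cm)^c}{c!^2}.$$

Given $I$, choose $(u^1,v^1)$, then $v^2$, then $u^2$. There are at most $(n)_{2m}(n-2m+j)_j(n-2m+i)_i$ labelings. After division by $(n)_m((n-m)_m)^2$, this is
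$$\prod_{t=1}^i\frac{n-2m+t}{n-2m+j+t}\prod_{t=i+j+1}^m\frac1{n-2m+t}\le e^{-ij/n}(2/n)^c.$$

With $y=ij/n$, we have $(y+c)^c\le2^cc!\,e^{(y+c)/2}$. Combining these bounds gives
$$F\cdot\mathbb E\int x\,d\mu_n\le\Lambda^2\sum_{c=0}^m\frac{C^c}{c!}\sum_{i+j=m-c}e^{-ij/(2n)}.$$
For $c\le m/2$ we have $ij\ge\min(i,j)\,m/4$, so the inner sum is $O(n/m)$. The terms with $c>m/2$ contribute $O(1)$. Since $F\ge m$, the result follows. ∎

## 5 The Norm

In this section, we prove Theorem 1.5. The lower bound follows from part 1 of Theorem 1.8, so we only need the upper bound.

We cut the shape into blocks and track four parameters of each block. We control these parameters by gluing two blocks at a time, using only the randomness of the rail between them. We then recover the norm by gluing a bounded number of blocks at once. Each step uses the other on shorter blocks.

Throughout, $n$ is large and constants depend only on $\Lambda$ unless stated otherwise. We choose $\omega\to\infty$ slowly enough that
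$$\xi_0=\lceil\omega\,m\log^2n\rceil\quad\text{satisfies}\quad\Delta:=\sqrt{m\,\xi_0\log n/n}\to0.$$

### 5.1 Blocks

List the inputs in path order as $W_1=A_1,\ W_2=S_1,\dots,W_{2m-1}=A_m$. Add two independent $\pm1$ inputs $W_0$ and $W_{2m}$.

We call the factors of a tensor power of $\mathbb R^n$ *sites*. For an input $W$, let $\hat W=n^{-1/2}W$, acting on one site. Let $D(W)$ be the diagonal operator on two adjacent sites which multiplies $e_v\otimes e_u$ by $W(v,u)$.

**Definition 5.1.** A *block of length $\ell$* is an operator on $\ell+1$ sites of the form
$$B=D(W_i)\,\hat W_{i+1}\,D(W_{i+2})\cdots\hat W_{i+2\ell-3}\,D(W_{i+2\ell-2}).$$
The $j$th diagonal factor acts on sites $j,j+1$, and the $j$th factor $\hat W$ acts on site $j+1$. We allow $i$ to have either parity. We call the inputs in the diagonal factors the spokes of $B$, and the other inputs its rails. Let $\kappa(B)\le\Lambda^2\ell$ be the sum of the fourth moments of its spokes.

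A block is *diagonal at* its first and last sites, meaning that it commutes with the coordinate projections there. The longest block is $B_*=D(W_0)\,n^{-m/2}M^\circ\,D(W_{2m})$. Its outer factors are orthogonal, so
$$\|B_*\|=n^{-m/2}\|M^\circ\|,\qquad\kappa(B_*)=F+1.$$

**Definition 5.2.** Let $f=n^{-1/2}(1,\dots,1)^T$. In the expression $f^TT$, the map $f^T$ acts on the first site of $T$. In $Tf$, the map $f$ acts on the last site. We define
$$a(B)=\max\{1,\|f^TB\|,\|Bf\|\},\qquad s(B)=\max\{\|f^TBB^T\|^2,\|B^TBf\|^2\},$$
$$\rho(B)=\|f^TBf\|,\qquad t(B)=\|f^TBB^TBf\|.$$

The parameters $a^2$ and $s$ play the roles of the first two moments of $BB^T$. The parameters $\rho$ and $t$ measure the interaction between the two ends of the block.

By Theorem 2.3, there is a constant $C_1\ge1$ such that, with probability at least $1-e^{-n}$, all inputs satisfy $\|\hat W_i\|\le C_1$. Call this event $\mathcal E$.

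**Definition 5.3.** A block of length $\ell$ is *bounded* if $\|B\|\le4\Lambda\sqrt\ell$. It is *tame* if it is bounded and $\rho(B)\le4\Lambda C_1^2\sqrt{\ell/n}$.

**Proposition 5.4.** *On $\mathcal E$, if all blocks of length at most $\ell$ are bounded, then they are all tame.*

*Proof.* Let $B$ be as in Definition 5.1, and let $w_0,\dots,w_{2\ell-1}$ be labels along its path. The entries of $f^TBf$ are
$$n^{-(\ell+1)/2}\prod_{j=0}^{2\ell-2}W_{i+j}(w_j,w_{j+1}).$$
The labels with odd subscripts index the row, and those with even subscripts index the column. For $\ell\ge2$, this means that
$$(f^TBf)^T=n^{-1/2}\,\hat W_i\,B'\,\hat W_{i+2\ell-2},$$
where $B'$ is the block of length $\ell-1$ starting at $W_{i+1}$. For $\ell=1$, it is $n^{-1/2}\hat W_i$. The bound on $\rho$ follows, and the same argument applies to shorter blocks. ∎

The rails of $B$ are the spokes of $B'$. This is why we allow both parities in Definition 5.1.

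### 5.2 Raising Operators

We now hold all inputs fixed except for a bounded number of rails. A matrix depending on these rails acts by multiplication on vector-valued $L^2$ functions of their entries. We write $\|T\|_k$ for the norm of an operator $T$ restricted to polynomials of degree at most $k$ in each of these rails.

**Lemma 5.5.** *Let $T$ be a matrix with at most $N$ columns whose entries have degree at most $4$ in each rail. If $\|T\|_k\le w$ and $\gamma>1$, then*
$$\mathbb P(\|T\|>\gamma w)\le N\gamma^{-2\lfloor k/4\rfloor}.$$

*Proof.* If $y$ has degree at most $k-4$, then $\|T^Ty\|^2=\langle y,TT^Ty\rangle\le w\|y\|\,\|T^Ty\|$. So $\|T^T\|_{k-4}\le w$.

Let $q=\lfloor k/4\rfloor$. Then $\mathbb E\operatorname{tr}(T^TT)^q$ is the sum, over constant basis vectors $x$, of the squared $L^2$ norm of $\cdots TT^TTx$ with $q$ factors. This is at most $Nw^{2q}$. We conclude by Markov's inequality. ∎

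Let $A$ be a rail, and let $p_0=1,\ p_1=x,\dots$ be the orthonormal polynomials of its entry distribution. By symmetry of the distribution,
$$xp_j=c_{j+1}p_{j+1}+c_jp_{j-1},\qquad c_0=0,\quad c_1=1,\quad0\le c_j\le\Lambda.$$
If the distribution has finite support, the sequence ends with a zero coefficient.

Let $\beta_{uv}=\beta_{vu}$ be the operator $p_j\mapsto c_{j+1}p_{j+1}$ in the variable $A(u,v)$. Writing $E_{uv}$ for the matrix units on the site where $A$ acts, we have
$$\hat A=L+L^*,\qquad L=n^{-1/2}\sum_{u,v}E_{uv}\otimes\beta_{uv}.$$
We call $L$ the *raising operator* of the rail.

**Lemma 5.6.** *Let $Y=\sum_uE_{uu}\otimes Y_u$, where each $Y_u$ acts neither on the site of $A$ nor on the variables of $A$. Let $\overline Y=\frac1n\sum_uY_u$ and $\eta=2\Lambda\sqrt{k/n}$. Then*
$$\|L^*YL-\overline Y\|_{2k}\le\eta^2\|Y\|.$$

*Proof.* We have
$$L^*YL-\overline Y=\frac1n\sum_{u,v,w}E_{wv}\otimes Y_u\otimes(\beta_{uw}^*\beta_{uv}-\delta_{vw}).$$
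Use the orthonormal basis of products of the polynomials $p_j$. The last factor sends a basis vector to a multiple of a basis vector of the same degree. The multiple has absolute value at most $\Lambda^2$. It vanishes unless $A(u,w)$ occurs in the input and $A(u,v)$ occurs in the output. For $v=w$, this uses $c_1=1$.

A basis vector of degree at most $2k$ involves at most $4k$ ordered pairs. View the operator as a matrix indexed by a site label and a basis vector. Each row and column contains at most $4k$ nonzero terms, each of norm at most $\Lambda^2\|Y\|/n$. The Schur test gives the result. ∎

**Corollary 5.7.** *Let $T$ be deterministic, and let $L'$ and $L$ be raising operators at its first and last sites. The following hold on degree at most $2k$, provided that $T$ is diagonal at each site where a raising operator is used:*
$$\|TL\|\le\|Tf\|+\eta\|T\|,\qquad\|L'^*T\|\le\|f^TT\|+\eta\|T\|,$$
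$$\|L'^*TL\|\le\|f^TTf\|+\eta\|f^TT\|+\eta\|Tf\|+\eta^2\|T\|.$$

*Proof.* For the first bound, apply Lemma 5.6 to $Y=T^TT$, for which $\overline Y=(Tf)^T(Tf)$. The second bound is its adjoint version. For the third, repeat the first argument with $L'^*T$ in place of $T$, and then apply the second bound to $Tf$ and to $T$. ∎

Every expression below contains a bounded number of raising operators and their adjoints, and $k\to\infty$. Starting from degree at most $k$, we therefore never exceed degree $2k$. We use these estimates without repeating this point, and we write $O(w)$ for an operator of norm $O(w)$ on the degrees that arise.

### 5.3 Gluing Two Blocks

For a block of length $\ell$ and for $0\le\xi\le\xi_0$, let
$$\delta=\sqrt{\ell(\ell\log n+\xi)/n}.$$
Note that $\delta=O(\Delta)=o(1)$.

#### Base Case $\ell=1$

**Lemma 5.8.** *If $B=D(W)$, then with probability at least $1-e^{-\xi}$,*
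$$a(B)^2\le1+C\delta,\qquad t(B)\le C\delta,\qquad s(B)\le\kappa(B)+C\delta.$$

*Proof.* We have
$$\|f^TB\|^2=\|Bf\|^2=\max_u\frac1n\sum_vW(u,v)^2,\qquad s(B)=\max_u\frac1n\sum_vW(u,v)^4.$$
Hoeffding's inequality and a union bound give the estimates for $a$ and $s$. The quantity $n\,t(B)$ is the norm of the matrix with entries $W(u,v)^3$. These entries are centered, so Theorem 2.3 applies. ∎

#### General Case

**Lemma 5.9.** *Let $B=B_1\hat AB_2$ have length $\ell$, where $B_1,B_2$ are fixed tame blocks. Write $a_i,s_i,t_i$ for their parameters, and assume $a_1,a_2\le2$. With probability at least $1-e^{-\xi}$ over $A$,*
$$a(B)^2\le a_1^2a_2^2+C\delta,$$
$$t(B)\le1.1\,(a_2^3t_1+a_1^3t_2)+C\delta\sqrt\ell,$$
$$s(B)\le a_2^4s_1+a_1^4s_2+C\sqrt\ell\,(t_1+t_2)+C\delta\ell.$$

*Proof.* Take $k=\lceil C_2(\ell\log n+\xi)\rceil$ for a large constant $C_2$. Then $\eta\sqrt\ell=O(\delta)$ and $\rho(B_i)=O(\eta)$. Put
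$$P=f^TB_1,\qquad Q=B_2f,\qquad G_1=B_1^TB_1,\qquad G_2=B_2B_2^T.$$
All four operators are diagonal at the site shared by $B_1$ and $B_2$. Bars denote averages over this site. We have
$$\|\overline{G_i}\|\le a_i^2,\qquad\|\overline{G_2^2}\|\le s_2.$$
The operator $\overline{G_1}$ acts only to the left of the shared site, so it commutes with $B_2$, $L$ and their adjoints. Similarly, $\overline{G_2}$ commutes with $B_1$, $L$ and their adjoints.

Corollary 5.7 gives
$$PL,\ L^*Q=O(\eta),\qquad B_1L,\ L^*B_2=O(1),$$
$$\|PG_1L\|\le t_1+O(\delta\sqrt\ell),\qquad\|L^*G_2Q\|\le t_2+O(\delta\sqrt\ell).\tag{6}$$
Since $\hat A=L+L^*$, it follows that
$$B=O(\sqrt\ell),\qquad f^TB=PL^*B_2+O(\delta),\qquad Bf=B_1LQ+O(\delta).\tag{7}$$
Lemma 5.6 gives
$$L^*G_iL=\overline{G_i}+O(\delta^2),\qquad L^*G_2^2L=\overline{G_2^2}+O(\delta^2\ell).\tag{8}$$
We treat the three parameters in turn.

**The parameter $a$.** By (7) and (8),
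$$(f^TB)(f^TB)^T=P\,\overline{G_2}\,P^T+O(\delta).\tag{9}$$
The first term is deterministic and has norm at most $a_1^2a_2^2$.

**The parameter $s$.** Multiply the expression for $f^TB$ in (7) by $B^T=B_2^T(L+L^*)B_1^T$. Using (8), we obtain
$$f^TBB^T=T_1+T_2+O(\delta\sqrt\ell),\qquad T_1=\overline{G_2}\,PB_1^T,\quad T_2=PL^*G_2L^*B_1^T.$$
The operators $T_1$, $T_2$ and $PL^*G_2$ are all $O(\sqrt\ell)$.

The matrix $T_1T_1^*$ is deterministic and has norm at most $a_2^4s_1$. Applying (8) twice gives
$$T_2T_2^*=PL^*G_2(L^*G_1L)G_2LP^T=P\,\overline{G_1}\;\overline{G_2^2}\,P^T+O(\delta^2\ell).$$
Here the main term is deterministic and has norm at most $a_1^4s_2$. By (6), the cross term is
$$T_1T_2^*=\overline{G_2}\,(PG_1L)(G_2LP^T)=O(\sqrt\ell\,t_1+\delta\ell).$$
Thus there is a deterministic matrix $R$ with $\|R\|\le a_2^4s_1+a_1^4s_2$ such that
$$(f^TBB^T)(f^TBB^T)^T=R+O(\sqrt\ell\,t_1+\delta\ell).\tag{10}$$

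**The parameter $t$.** By (7) and (8),
$$\begin{aligned}f^TBB^TBf&=(T_1+T_2)B_1LQ+O(\delta\sqrt\ell)\\&=\overline{G_2}\,(PG_1L)\,Q+P\,\overline{G_1}\,(L^*G_2Q)+O(\delta\sqrt\ell).\end{aligned}$$
So (6) gives
$$\|f^TBB^TBf\|_k\le a_2^3t_1+a_1^3t_2+O(\delta\sqrt\ell).\tag{11}$$

Transposing $B$ and reversing the order of the sites gives the analogues of (9) and (10) at the other end.

Each of the four error terms in these identities is a random matrix minus a deterministic matrix. Its entries have degree at most $4$ in $A$. We apply Lemma 5.5, with $\gamma=1.1$ and $N=n^{\ell+1}$, to these four errors and to the matrix in (11). If $C_2$ is large enough, each application fails with probability at most $e^{-\xi}/5$. This proves the lemma. ∎

We now iterate. The *bisection tree* of a block is obtained by cutting it at a rail into two blocks of nearly equal length, and repeating until all blocks have length $1$.

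**Definition 5.10.** A block $B$ of length $\ell$ is *regular* if it is tame and
$$a(B)^2\le1+C_3\Delta,\qquad t(B)\le C_3\Delta\sqrt\ell,\qquad s(B)\le\kappa(B)+C_3\Delta\ell.$$

**Proposition 5.11.** *For a suitable constant $C_3$, the following holds for each block $B$. The probability that all blocks in its bisection tree are tame, but $B$ is not regular, is at most $e^{-\xi_0/3}$.*

*Proof.* For each node $I$ of the tree, let $\xi_I$ be the least integer $\xi\in[0,\xi_0)$ for which the conclusion of Lemma 5.8 or Lemma 5.9 holds at $I$. If there is none, let $\xi_I=\xi_0$. If the children of $I$ violate the hypotheses of Lemma 5.9, let $\xi_I=0$ instead.

Each node has its own input: a spoke for a leaf, and the cutting rail for an internal node. Reveal these inputs from the leaves upwards. Conditionally on the past, $\mathbb P(\xi_I>\xi)\le e^{-\xi}$ for every integer $\xi\ge0$, so $\mathbb E\,e^{\xi_I/2}\le6$. There are fewer than $2\ell$ nodes. Hence
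$$\mathbb P\Big(\sum_I\xi_I\ge\xi_0\Big)\le6^{2\ell}e^{-\xi_0/2}\le e^{-\xi_0/3}.$$

Assume that $\sum_I\xi_I<\xi_0$ and that all nodes are tame. Let $\ell_I$ be the length of $I$, and let $\delta_I=\sqrt{\ell_I(\ell_I\log n+\xi_I)/n}$. Let $\Delta_I$ be the sum of these errors over the subtree rooted at $I$. Since $\sum_I\ell_I=O(m\log n)$, Cauchy–Schwarz gives
$$\sum_I\delta_I\le\sqrt{\frac{\log n}n}\sum_I\ell_I+\sqrt{\frac{\xi_0}n\sum_I\ell_I}=O(\Delta).$$

We now argue by induction from the leaves.

1. We have $a(I)^2\le e^{C\Delta_I}$. In particular, the hypothesis $a_i\le2$ holds at every node.
2. We have $t(I)\le C\Delta_I\sqrt{\ell_I}$. Indeed, each child has length at most $2\ell_I/3$, and $1.1\,a_i^3\sqrt{2/3}\le1$ for large $n$.
3. Tameness gives $s_i=O(\ell_I)$ for the children of $I$. The two preceding bounds then give $s(I)\le s_1+s_2+O(\Delta_I\ell_I)$.

The lengths along any path from the root sum to at most $3\ell$. So $\sum_I\Delta_I\ell_I\le3\ell\sum_I\delta_I=O(\Delta\ell)$. Summing the third bound over the tree and using Lemma 5.8 at the leaves gives $s(B)\le\kappa(B)+O(\Delta\ell)$. ∎

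### 5.4 Gluing Many Blocks

The next lemma produces the constant $e$.

**Lemma 5.12.** *Fix $p$, and let $B=B_p\hat A_{p-1}B_{p-1}\cdots\hat A_1B_1$ be a block of length $\ell$, with its pieces and cutting rails numbered from the right. Suppose that $B_1,\dots,B_p$ are fixed regular blocks, and let $z=\max_j\|B_j\|$. If $k\to\infty$ and $k=O(\xi_0)$, then*
$$\|B\|_k\le\sqrt e\,\big(\sqrt{\kappa(B)}+z\big)+o(\sqrt\ell).$$
*Here $o(\sqrt\ell)$ means $\sqrt\ell$ times a quantity which tends to $0$ as $n\to\infty$, uniformly over such blocks.*

*Proof.* Write $\sigma_j=\kappa(B_j)$ and $\sigma=\sum_j\sigma_j=\kappa(B)$. Let $\hat A_j=L_j+L_j^*$. Introduce raising operators $L_0$ and $L_p$ for two auxiliary rails at the right and left ends.

We have $\eta\sqrt\ell=o(1)$, $\ell/\sqrt n=o(1)$ and $z=O(\sqrt\ell)$. Regularity and Corollary 5.7 therefore give
$$\|B_jL_{j-1}\|,\ \|L_j^*B_j\|\le1+o(1),\qquad\|L_j^*B_jL_{j-1}\|=o(\ell^{-1/2}),$$
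$$\|B_j^TB_jL_{j-1}\|,\ \|B_jB_j^TL_j\|\le\sqrt{\sigma_j}+o(\sqrt\ell),\qquad\|L_j^*B_jB_j^TB_jL_{j-1}\|=o(\sqrt\ell).\tag{12}$$

Let $x_1$ be a unit vector of degree at most $k$ in each rail, and let $y_0=0$. Define
$$y_j=B_j(L_{j-1}y_{j-1}+x_j),\qquad x_{j+1}=L_j^*y_j.$$
Then $y_p=Bx_1$. Put $T_j=L_j^*B_j$. By induction on $j$, we have $\|y_j\|=O(\sqrt\ell)$, $\|x_j\|=O(1)$ and $\|x_{j+1}-T_jx_j\|=o(1)$.

Let $Y_j=\|y_j\|^2$ and $\alpha_j=\|x_j\|^2$. Write $x_j=T_j^*T_jx_j+r_j$. Since $\|T_j\|\le1+o(1)$,
$$\|r_j\|^2=\alpha_j-2\|T_jx_j\|^2+\|T_j^*T_jx_j\|^2\le\alpha_j-\alpha_{j+1}+o(1).\tag{13}$$

We have $B_jx_j=B_jB_j^TL_jT_jx_j+B_jr_j$. So (12) gives
$$\|B_jx_j\|\le\sqrt{\sigma_j\alpha_j}+z\|r_j\|+o(\sqrt\ell)$$
and
$$\begin{aligned}\langle B_jL_{j-1}y_{j-1},B_jx_j\rangle&=\langle L_j^*B_jB_j^TB_jL_{j-1}y_{j-1},T_jx_j\rangle+\langle B_j^TB_jL_{j-1}y_{j-1},r_j\rangle\\&\le\sqrt{\sigma_jY_{j-1}}\,\|r_j\|+o(\ell).\end{aligned}$$
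Expanding $\|y_j\|^2$, we obtain
$$Y_j\le Y_{j-1}+2\sqrt{\sigma_jY_{j-1}}\,\|r_j\|+\big(\sqrt{\sigma_j\alpha_j}+z\|r_j\|\big)^2+o(\ell).$$

Let $w=(\sqrt\sigma+z)^2$. We bound the two middle terms by
$$2\sqrt{\sigma_jY_{j-1}}\,\|r_j\|\le\frac{\sigma_j}\sigma Y_{j-1}+\sigma\|r_j\|^2,$$
$$\big(\sqrt{\sigma_j\alpha_j}+z\|r_j\|\big)^2\le(\sqrt\sigma+z)\Big(\frac{\sigma_j\alpha_j}{\sqrt\sigma}+z\|r_j\|^2\Big).$$
The total coefficient of $\|r_j\|^2$ is at most $w$, and the coefficient of $\alpha_j$ is at most $w\sigma_j/\sigma$. By (13),
$$Y_j+w\alpha_{j+1}\le\Big(1+\frac{\sigma_j}\sigma\Big)(Y_{j-1}+w\alpha_j)+o(\ell).$$
Since $Y_0=0$, $\alpha_1=1$ and $\prod_j(1+\sigma_j/\sigma)\le e$, we conclude that $Y_p\le ew+o(\ell)$. ∎

Taking $k$ to be a large multiple of $\xi_0$ in Lemma 5.5 gives the following.

**Corollary 5.13.** *In the setting of Lemma 5.12, fix $\gamma>1$. With probability at least $1-e^{-\xi_0}$ over the $p-1$ cutting rails,*
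$$\|B\|\le\gamma\sqrt e\,\big(\sqrt{\kappa(B)}+z\big)+o(\sqrt\ell).$$

### 5.5 Proof of Theorem 1.5

We first close the induction on the length of the blocks.

**Proposition 5.14.** *With probability at least $1-e^{-\xi_0/4}$, all blocks are regular. For each fixed $\epsilon>0$,*
$$\mathbb P\big(\|B_*\|^2>(1+\epsilon)eF\big)\le2e^{-\xi_0/4}.$$

*Proof.* Cut each block of length $\ell\ge2$ into $\min(\ell,32)$ pieces of nearly equal length. We exclude the following events:

1. the complement of $\mathcal E$;
2. for each block, the event in Proposition 5.11;
3. for each block, the event that its pieces are regular but the conclusion of Corollary 5.13 fails with $\gamma=1.1$.

The cutting rails are independent of the pieces, and there are $O(m^2)$ blocks. So the excluded events have total probability at most $e^{-\xi_0/4}$.

Suppose that some block is not bounded, and take a shortest one, $B$. Its length $\ell$ is at least $2$, since blocks of length $1$ have norm at most $\Lambda$. All shorter blocks are tame by Proposition 5.4, and hence regular by Proposition 5.11.

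If $\ell\le32$, the pieces of $B$ have norm at most $\Lambda$. Otherwise they have length at most $\ell/16$, and hence norm at most $\Lambda\sqrt\ell$. In both cases,
$$\|B\|\le\big(2.2\sqrt e+o(1)\big)\Lambda\sqrt\ell<4\Lambda\sqrt\ell.$$
This is a contradiction. So all blocks are bounded, and therefore regular.

For the second statement, cut $B_*$ into $p$ nearly equal pieces, where $p$ is a large constant. When these are regular, $z=O(\sqrt{m/p})$. Since $\kappa(B_*)=F+1$ and $F\ge m\to\infty$, Corollary 5.13 with $\gamma$ close to $1$ gives the result. ∎

This proves the upper bound for $M^\circ$. Setting entries of a matrix to zero can increase its norm, so we pass to $M$ through high moments.

**Proposition 5.15.** *Fix $\epsilon>0$. Let $\lambda=(1+\epsilon)eF$ and $q=\lceil\sqrt\omega\,m\log n\rceil$. Then $\mathbb E\|B_*\|^{2q}\le\lambda^q+o(1)$.*

*Proof.* Consider only the blocks which start at an input $W_i$ with $i$ even. Let $N$ be the largest size of a family of such blocks which are unbounded and have pairwise disjoint sets of inputs. Blocks with disjoint inputs are independent, so Proposition 5.14 gives
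$$\mathbb P(N\ge j)\le\big((m+1)^2e^{-\xi_0/4}\big)^j.$$

Scan $B_*$ from the left, extending the current block until it first becomes unbounded. At that point it is the product of a bounded block, one rail and one spoke. We always have $\|\hat W\|\le\Lambda\sqrt n$. So this block, together with the next rail if there is one, has norm at most $4\Lambda^4n\sqrt{m+1}\le n^2$.

Restart the scan after that rail. We obtain at most $N$ such factors and possibly one final bounded block. Hence $\|B_*\|\le n^{2(N+1)}$, and
$$\mathbb E\|B_*\|^{2q}\le\lambda^q+2n^{4q}e^{-\xi_0/4}+\sum_{j\ge1}n^{4q(j+1)}\big((m+1)^2e^{-\xi_0/4}\big)^j.$$
The last two terms are $o(1)$ because $q\log n=o(\xi_0)$. ∎

*Proof of Theorem 1.5.* The expansion of $\operatorname{tr}(MM^T)^q$ is a subsum of the expansion of $\operatorname{tr}(M^\circ M^{\circ T})^q$. Every term has nonnegative expectation, since the input distributions are symmetric. By Proposition 5.15,
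$$\mathbb E\|M\|^{2q}\le\mathbb E\operatorname{tr}(M^\circ M^{\circ T})^q\le n^m\cdot n^{mq}\cdot2\lambda^q.$$
Markov's inequality gives
$$\mathbb P\big(\|M\|^2>(1+\epsilon)^2eFn^m\big)\le2n^m(1+\epsilon)^{-q}.$$
This tends to $0$ because $q/(m\log n)\to\infty$.

For the lower bound, $\mu_{0,0}$ gives positive mass to $(e-\epsilon,\infty)$. Part 1 of Theorem 1.8 then shows that, with probability tending to $1$,
$$\|M\|^2\ge(e-\epsilon)F\,(n-m)_m\quad\text{and}\quad\|M^\circ\|^2\ge(e-\epsilon)F\,n^m.$$
Since $(n-m)_m=(1+o(1))n^m$, the theorem follows. ∎
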